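# Overflow Times for Scheduled Arrival Processes with Unpunctuality at Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a constant-rate server fed by $n$ independent streams of scheduled, unpunctual customers. At critical load, the overflow decay rate given by the fixed-horizon large deviations principle of Della Corte and Mandjes tends to a limit $R$ as the horizon grows. This suggests an overflow time of order $e^{nR}$. We prove that overflow comes exponentially sooner, at time $e^{n(r+o(1))}$ with $R/2\le r<R$. This holds for unpunctuality with a density, a finite mean and two unbounded tails, at every level above the maximal fluid workload. We also find the exact decay rate on every exponential horizon. If moreover the log-density is Lipschitz and an $x\log x$ moment is finite, then at all but countably many of these levels the rescaled overflow time has an explicit non-exponential limit law. This law is the same for all symmetric distributions in that class.

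## 1. Introduction

A clinic that books one patient per service time runs at full capacity. If the service times are fixed, its congestion comes from patients who are early or late. A basic question for such a system is how long it can operate before its waiting room overflows.

In the scheduled-arrival model with unit slot length, customer $k\in\mathbb Z$ arrives at time
$$A_k=k+T_k,$$
where the unpunctualities $T_k$ are i.i.d. We feed $n$ independent streams of this kind into an initially empty queue with service rate $nc$. We write $\tau_n$ for the first time the workload reaches $na$. The load is critical when $c=1$.

Many-sources overflow asymptotics at a fixed subcritical load go back to Botvich and Duffield [BD95] and Courcoubetis and Weber [CW96], with a sample-path theory due to Wischik [Wis01]. For scheduled arrivals, Della Corte and Mandjes [DM26] proved a sample-path large deviations principle (LDP) on a fixed horizon. Their result allows any $c>0$. At $c=1$ the resulting overflow decay rate tends to a limit $R$ as the horizon grows, and $R>0$ in our setting. For regenerative systems, the time to a rare event is typically of the order of its inverse probability and asymptotically exponential [Kei79]. One would therefore expect $\tau_n$ to be roughly $e^{nR}$ times an exponential variable.

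The closest work on long horizons concerns a single stream. Araman, Chen, Glynn and Xia [ACGX22] represent the net input through the numbers of early and late customers. They show that the two ends of a long interval contribute independently, and they analyse the critical workload for Pareto-like tails. Araman and Glynn [AG22] prove that, for finite-mean unpunctuality, the critical queue is stable exactly when lateness is bounded. The representation of [ACGX22] is our starting point.

We determine how far the fixed-horizon estimate extends. Suppose that $T_0$ has a density, a finite mean and two unbounded tails, and that $a$ exceeds the maximal fluid workload (any $a\ge1$ does).

- At critical load, the rate $R$ remains valid on a growing horizon $e^{n(h+o(1))}$ only for $h=0$. For small $h>0$ the rate is $R-2h$, whereas independent repetitions would give $R-h$.
- The overflow time is $e^{n(r+o(1))}$ with $R/2\le r<R$. For every symmetric distribution, $r=R/2$ at arbitrarily large levels. At those levels the overflow time is, on the exponential scale, the square root of the predicted one.
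- If $c=c_n\downarrow1$, the prediction $e^{nR}$ is correct precisely when $c_n-1$ is not exponentially small.

Under a smoothness and moment assumption, and outside a countable set of levels, we also find the limit law of the rescaled overflow time at critical load. For symmetric unpunctuality the limit $\xi$ satisfies
$$\int_0^\infty e^{-2t\cos\varphi}\,\mathbb P(\xi>t)\,dt=e^{-\varphi\cot\varphi},\qquad 0<\varphi\le\pi/2 .$$
This covers Laplace and finite-mean double Pareto unpunctuality.

The mechanism is as follows. An overflow consists of a burst of lateness, during which the server idles, and a later burst of earliness. At critical load the lost capacity is never recovered. The two bursts can thus be exponentially far apart, and the queue can wait for each separately.

Section 2 collects standard tools, and Section 3 describes the model. Section 4 defines the exponents. Section 5 states and proves the main results, and Section 6 gives examples. Two technical proofs are deferred to the appendices.

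## 2. Preliminaries

We use Chernoff's bound and Cramér's theorem in $\mathbb R$ [DZ98, Section 2.2]. If $Y$ is a sum of countably many independent indicators and $\mathbb EY<\infty$, then $Y$ has all exponential moments, and
$$\mathbb P(Y\ge d)\le(\mathbb EY)^d/d!,\qquad d\in\mathbb N. \tag{2.1}$$
We also need the following two results.

**Theorem 2.1** (Harris [Har60]). *For a countable family of independent real random variables, an increasing event $E$ and a decreasing event $E'$ satisfy $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$.*

**Theorem 2.2** (Arratia, Goldstein and Gordon [AGG89, Theorem 1]). *Let $W=\sum_\alpha X_\alpha$ be a finite sum of indicators. Suppose that each $X_\alpha$ is independent of $(X_\beta)_{\beta\notin B_\alpha}$, where $\alpha\in B_\alpha$. Then*
$$\bigl|\mathbb P(W=0)-e^{-\mathbb EW}\bigr|\le\sum_\alpha\sum_{\beta\in B_\alpha}\mathbb EX_\alpha\,\mathbb EX_\beta+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta].$$

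## 3. Model and Assumptions

### 3.1. Scheduled arrivals and the overflow time

Customer $k$ of source $i\le n$ arrives at time $k+T_{i,k}$. The $T_{i,k}$ are i.i.d. with distribution function $F$, and we omit $i$ when discussing one source. Let $n\bar A^{(n)}(t)$ be the total number of arrivals in $(0,t]$. For a service rate $c_n=1+\gamma_n$ per source, with $\gamma_n\ge0$, put
$$Q^{(n)}(t)=\sup_{0\le s\le t}\bigl\{\bar A^{(n)}(t)-\bar A^{(n)}(s)-c_n(t-s)\bigr\},\qquad \tau_n=\inf\{t\ge0:Q^{(n)}(t)\ge a\}.$$
This is the workload of [DM26, Section 7.1], with time measured in slots.

**Assumption 3.1.** $F$ has a density $f$, $0<F(x)<1$ for all $x\in\mathbb R$, and $\mathbb E|T_0|<\infty$.

This assumption is in force through Section 5 and in the appendices. The limit law requires a stronger one.

**Assumption 3.2.** $f$ is positive, $\log f$ is Lipschitz on $\mathbb R$, and $\mathbb E[|T_0|\log(1+|T_0|)]<\infty$.

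### 3.2. The net-input process

Let $\mu=\mathbb ET_0$. Following [ACGX22, Proposition 2], we count early minus late customers:
$$
\begin{aligned}
Z(t)&=\sum_k\bigl(\mathbf 1_{\{A_k\le t\}}-\mathbf 1_{\{k\le t\}}\bigr)+\lfloor t\rfloor-t+\mu+\tfrac12\\
&=\sum_k\bigl(\mathbf 1_{\{A_k\le t\}}-\mathbf 1_{\{k\le 0\}}\bigr)-t+\mu+\tfrac12 .
\end{aligned}\tag{3.1}
$$
Almost surely each sum has finitely many nonzero terms. The following properties are immediate from (3.1).

- $Z(t)+t$ is nondecreasing in $t$, and $Z(\cdot+1)$ has the same law as $Z$.
- $Z(t)$ is nonincreasing in each $T_k$.
- The process $t\mapsto-Z((-t)-)$ is the process (3.1) for the unpunctualities $(-T_{-k})_k$.

We call the last property *reflection*. It preserves both assumptions.

Let $Z_n$ be the sum of the processes (3.1) over the $n$ sources. Then
$$nQ^{(n)}(t)=\sup_{0\le s\le t}\{Z_n(t)-Z_n(s)-n\gamma_n(t-s)\}. \tag{3.2}$$
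For an interval $I$, write $M^\pm I=\sup_{t\in I}(\pm Z_n(t))$. Since $Z_n(t)+nt$ is nondecreasing,
$$M^\pm[j,j+1]\le1+\max_{0\le l\le n}\bigl(\pm Z_n(j+l/n)\bigr). \tag{3.3}$$

### 3.3. Localization

For an integer $K\ge2$, define $Z^K(t)$ and $Z_n^K(t)$ by keeping only the terms with $|k-\lfloor t\rfloor|\le K$ in the first sum of (3.1). For $t\in[j,j+1)$, the $k$th term of that sum vanishes unless $|T_k|\ge|k-j|-1$. Hence
$$\sup_{[j,j+1)}|Z_n-Z_n^K|\le D_j:=\#\{(i,k):|k-j|>K,\ |T_{i,k}|\ge|k-j|-1\}. \tag{3.4}$$
The variable $D_j$ is independent of the restriction of $Z_n^K$ to $[j,j+1)$. Its mean is $n\varepsilon_K$, where
$$\varepsilon_K=2\sum_{l\ge K}\mathbb P(|T_0|\ge l)\le2\,\mathbb E\bigl[|T_0|;\,|T_0|\ge K\bigr]\longrightarrow0\qquad(K\to\infty). \tag{3.5}$$

## 4. Laplace functionals and overflow exponents

### 4.1. The log-Laplace functional

By independence,
$$\Lambda_t(\theta):=\log\mathbb Ee^{\theta Z(t)}=\theta\bigl(\mu+\tfrac12-t\bigr)+\sum_k\Bigl[\log\bigl(1+F(t-k)(e^\theta-1)\bigr)-\theta\mathbf 1_{\{k\le0\}}\Bigr]. \tag{4.1}$$
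Since $\mathbb E|T_0|<\infty$, the series and its $\theta$-derivatives converge locally uniformly. Thus $\Lambda$ and its $\theta$-derivatives are jointly continuous and $1$-periodic in $t$.

The variable $Z(t)$ is unbounded in both directions. So $\Lambda_t'(\theta)=x$ has a unique solution $\theta_t(x)$, which is jointly continuous in $(t,x)$. The Legendre transform $\Lambda_t^*$ has first derivative $\theta_t(x)$ and second derivative $1/\Lambda_t''(\theta_t(x))$. Put
$$m_\pm=\max_t\bigl(\pm\mathbb EZ(t)\bigr),\qquad J_\pm(x)=\min_t\Lambda_t^*(\pm x)\quad(x\ge m_\pm).$$
We call a minimizing $t$ an *optimal phase*. The functions $J_\pm$ are continuous and vanish at $m_\pm$. For $m_\pm<x<x'$, convexity of $\Lambda^*_t$ gives
$$J_\pm(x')-J_\pm(x)\ge(x'-x)\min_t|\theta_t(\pm x)|>0. \tag{4.2}$$
So $J_\pm$ increases strictly to infinity. These functions are the costs of a peak and of a trough of $Z_n$.

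**Proposition 4.1.** *If $u_n/n\to x>m_\pm$, then $\frac1n\log\mathbb P(M^\pm[0,1]\ge u_n)\to-J_\pm(x)$.*

*Proof.* For the upper bound, use (3.3) and apply Chernoff's bound with parameter $\theta_t(\pm x)$ at each grid point $t$. For the lower bound, apply Cramér's theorem at an optimal phase. ∎

### 4.2. The overflow exponents

Let $a_0=m_++m_-$, the maximum of the fluid workload at critical load. We have $a_0<1$, because $\mathbb EZ(t)$ is periodic and $\mathbb EZ(t)+t$ is nondecreasing. For $a>a_0$ and $h\ge0$, define
$$R_h(a)=\min_{m_+\le x\le a-m_-}\Bigl\{\bigl(J_+(x)-h\bigr)^++\bigl(J_-(a-x)-h\bigr)^+\Bigr\},\qquad R(a)=R_0(a).$$
There is a unique $x_a\in(m_+,a-m_-)$ with
$$J_+(x_a)=J_-(a-x_a)=:r(a)>0,$$
and $R_h(a)=0$ if and only if $h\ge r(a)$. Thus $R$ minimizes the sum of the two costs, while $r$ minimizes their maximum. We call $a$ *regular* if $J_+$ is differentiable at $x_a$ and $J_-$ is differentiable at $a-x_a$.

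**Proposition 4.2.** *Let $a>a_0$.*

1. *We have $R(a)/2\le r(a)<R(a)$. Moreover, $R_h(a)<R(a)-h$ for $0<h<R(a)$, and $R_h(a)=R(a)-2h$ for all small $h$.*
2. *If $T_0$ is symmetric about $\mu$, then $J_+=J_-$ and $R(a)\le2r(a)\le R(a+\frac12)$. There are arbitrarily large $a$ with $2r(a)=R(a)$.*
3. *All but countably many $a>a_0$ are regular.*

*Proof.* See Appendix A. ∎

## 5. Main results

**Theorem 5.1.** *Let Assumption 3.1 hold and let $a>a_0$.*

*(a) If $\gamma_n=0$, then*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\tfrac1n\log\mathbb P(\tau_n\le H)=\lim_{H\to\infty}\limsup_{n\to\infty}\tfrac1n\log\mathbb P(\tau_n\le H)=-R(a).$$

*In (b) and (c), suppose that $\gamma_n\to0$ and $-\frac1n\log\gamma_n\to\kappa\in[0,\infty]$. Critical load corresponds to $\kappa=\infty$.*

*(b) If $H_n\to\infty$ and $\frac1n\log H_n\to h\in[0,\infty)$, then*
$$\lim_{n\to\infty}\tfrac1n\log\mathbb P(\tau_n\le H_n)=-\bigl(R_{h\wedge\kappa}(a)-(h-\kappa)^+\bigr)^+. \tag{5.1}$$

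*(c) In probability,*
$$\tfrac1n\log\tau_n\longrightarrow h^*:=\begin{cases}\kappa+R_\kappa(a),&\kappa\le r(a),\\ r(a),&\kappa>r(a).\end{cases}$$
*In particular, $h^*=R(a)$ if $\kappa=0$, and $h^*<R(a)$ otherwise.*

**Remark 5.2.** Suppose that the periodicized density $\sum_kf(\cdot-k)$ is bounded, as in [DM26]. Let $\mathcal K_H$ be their workload rate function on $[0,H]$ for $c=1$. The event $\{\tau_n\le H\}$ lies between $\{\sup_{[0,H]}Q^{(n)}>a\}$ and $\{\sup_{[0,H]}Q^{(n)}\ge a\}$. Their LDP, part (a) and the continuity of $R$ therefore give
$$\lim_{H\to\infty}\inf\{\mathcal K_H(q):\sup q\ge a\}=R(a).$$
So $R(a)$ is the exponent predicted by the fixed-horizon theory.

**Theorem 5.3.** *Let Assumption 3.2 hold, let $\gamma_n=0$, and let $a>a_0$ be regular. Put $\theta_+=J_+'(x_a)$, $\theta_-=J_-'(a-x_a)$ and $\nu=\theta_+/\theta_-$. There are constants $b_n=e^{n(r(a)+o(1))}$ such that $\tau_n/b_n$ converges in distribution to a variable $\xi_\nu$ with*
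$$\int_0^\infty e^{-\lambda t}\,\mathbb P(\xi_\nu>t)\,dt=\exp\left(-\int_0^\infty\frac{\lambda\,dw}{(w+w^{-\nu})(\lambda+w+w^{-\nu})}\right),\qquad\lambda\ge0. \tag{5.2}$$
*With $q=1/(1+\nu)$, we have*
$$\mathbb E\xi_\nu=1,\qquad \mathbb E\xi_\nu^2=2\,\Gamma(1+q)\,\Gamma(2-q)<2,$$
*so $\xi_\nu$ is not exponential. If $T_0$ is symmetric about $\mu$, then $\nu=1$. In that case $\mathbb E\xi_1^2=\pi/2$, and (5.2) equals $e^{-\varphi\cot\varphi}$ at $\lambda=2\cos\varphi$, $0<\varphi\le\pi/2$.*

The argument has five parts, of which the first two prove Theorem 5.1:

1. bound the overflow probability from above by separating peaks from troughs;
2. construct an overflow from a trough and a distant peak;
3. find the local behaviour of the tail of a peak;
4. prove a joint Poisson approximation for peaks and troughs;
5. identify the limit law.

### 5.1. The upper bound

Let $H_n\ge1$ satisfy $\frac1n\log H_n\to h$. Constant sequences are allowed. Write $M^\pm=M^\pm[0,H_n]$. Proposition 4.1 and a union bound give
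$$\mathbb P(M^\pm\ge nx)\le\exp\bigl(-n(J_\pm(x)-h)^++o(n)\bigr),\qquad x\ge m_\pm .$$

Take a grid $m_+=x_0<\dots<x_l=a-m_-$. If $M^++M^-\ge na$, then one of the following holds:

- $M^+\ge n(a-m_-)$;
- $M^-\ge n(a-m_+)$;
- $M^+\ge nx_j$ and $M^-\ge n(a-x_{j+1})$ for some $j<l$.

In the last case the first event is decreasing in the unpunctualities and the second is increasing, so Theorem 2.1 applies. Letting the mesh tend to zero, we get
$$\limsup_{n\to\infty}\tfrac1n\log\mathbb P(M^++M^-\ge na)\le-R_h(a). \tag{5.3}$$
By (3.2), this proves the upper bound in (a), and in (b) when $h\le\kappa$.

Suppose that $h>\kappa$. Choose $B>a_0$ with $R_h(B)>R(a)$, and let $w_n=\lceil B/\gamma_n\rceil$. An overflow produced in (3.2) by pairs with $t-s>w_n$ forces $M^++M^-\ge nB$. By (5.3), this has probability at most $e^{-nR(a)}$ for large $n$.

Any other overflow forces $M^+I+M^-I\ge na$ for one of the intervals $I=[jw_n,(j+2)w_n]$, $0\le j\le H_n/w_n$. There are $e^{n(h-\kappa+o(1))}$ such intervals. By (5.3), each contributes at most $e^{-n(R_\kappa(a)+o(1))}$. This gives the upper bound in (5.1).

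### 5.2. The lower bound

Fix $\delta>0$ and $x^\pm\ge m_\pm$ with $x^++x^-=a$. Let $t_\pm\in[0,1)$ be optimal phases for $J_\pm(x^\pm+3\delta)$, and set $I_\pm=J_\pm(x^\pm+3\delta)+\delta$.

*Step 1: One block.* The *block* with centre $j\in\mathbb Z$ consists of the customers $(i,k)$ with $|k-j|\le K$. It is a $\pm$*success* if all its customers have $|T_{i,k}|\le K$ and
$$\pm Z_n^K(j+t_\pm)\ge n(x^\pm+2\delta).$$
Let $p_n^\pm$ be the probability of this event. We claim that, for every sufficiently large fixed $K$ and all large $n$,
$$e^{-nI_\pm}\le p_n^\pm\le\tfrac12 . \tag{5.4}$$

The upper bound follows from the law of large numbers once $\varepsilon_K<\delta$. For the lower bound, let $\Omega_K=\{|T_k|\le K\text{ for all }|k|\le K\}$. Then
$$\mathbb P(\Omega_K^c)\le(2K+1)\mathbb P(|T_0|>K)\to0.$$
By dominated convergence, $\log\mathbb E[e^{\theta Z^K(t_\pm)}\mid\Omega_K]\to\Lambda_{t_\pm}(\theta)$ for every $\theta$. These functions are convex, and $\theta x-\Lambda_{t_\pm}(\theta)\to-\infty$ as $|\theta|\to\infty$ for each $x$. Hence their Legendre transforms also converge pointwise. Cramér's theorem, for sources conditioned on $\Omega_K$, now gives (5.4).

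*Step 2: Many blocks.* Let $N=\lfloor\min(H_n,\delta/\gamma_n)/(6K)\rfloor$, with $\delta/0=\infty$. Starting at $0$, place $\lfloor H_n/(6KN)\rfloor$ consecutive half-open windows of length $6KN$ in $[0,H_n]$. Each window contains $2N$ points of $3K\mathbb Z$, and all blocks with these centres are disjoint.

In each window, test the first $N$ blocks for a $-$success and the last $N$ for a $+$success. Call the window *good* if it has a success of each kind. Windows are good independently, each with probability
$$\prod_\pm\bigl(1-(1-p_n^\pm)^N\bigr).$$
Let $G_n$ be the event that some window is good. We have $N=e^{n(h\wedge\kappa+o(1))}$, and there are $e^{n((h-\kappa)^++o(1))}$ windows. Since $1-(1-p)^N\ge\frac12\min(1,Np)$,
$$\liminf_{n\to\infty}\tfrac1n\log\mathbb P(G_n)\ge-\Bigl(\sum_\pm(I_\pm-h\wedge\kappa)^+-(h-\kappa)^+\Bigr)^+. \tag{5.5}$$

*Step 3: The remaining customers.* Condition on the outcomes of all the tests, and suppose that $G_n$ occurs. Let $j_-<j_+$ be the centres of the first successes of each kind in the first good window. Put $s_\pm=j_\pm+t_\pm$.

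Fix a sign and consider the contribution of a customer to $Z_n(s_\pm)-Z_n^K(s_\pm)$.

- A customer in another successful block contributes zero, since $|k-j_\pm|\ge2K$ and $|T_{i,k}|\le K<2K-1$.
- A failed block is conditioned on an event of probability at least $\frac12$. As blocks are independent, the probability that one of its customers contributes is at most doubled.
- Customers outside the tested blocks keep their original law.

So the conditional mean of $|Z_n(s_\pm)-Z_n^K(s_\pm)|$ is at most $2n\varepsilon_K$. By Markov's inequality, both errors are at most $n\delta$ with conditional probability at least $1-4\varepsilon_K/\delta$. In that case
$$Z_n(s_+)-Z_n(s_-)-n\gamma_n(s_+-s_-)\ge n(a+4\delta-2\delta-\delta)>na .$$
We conclude that
$$\mathbb P(\tau_n\le H_n)\ge(1-4\varepsilon_K/\delta)\,\mathbb P(G_n). \tag{5.6}$$

*Step 4: Proof of Theorem 5.1.* Take $K$ so large that also $4\varepsilon_K<\delta$. Combine (5.5) and (5.6), let $\delta\downarrow0$, and optimize over $x^\pm$. This completes (b). When $\gamma_n=0$, the same argument applies to any constant horizon $H\ge6K$, which completes (a).

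For (c), take $H_n=e^{nh}$. If $0<h<h^*$, the limit in (5.1) is negative, so $\mathbb P(\tau_n\le H_n)\to0$. Now let $h>h^*$.

- If $\kappa>r(a)$, choose $x^+=x_a$. For small $\delta$ we have $Np_n^\pm\to\infty$.
- If $\kappa\le r(a)$, choose $x^+$ to attain $R_\kappa(a)$. For small $\delta$ the expected number of good windows tends to infinity.

In both cases $\mathbb P(G_n)\to1$. Letting $n\to\infty$ and then $K\to\infty$ in (5.6) gives $\mathbb P(\tau_n\le H_n)\to1$. The last assertion of (c) follows from Proposition 4.2(1). ∎

### 5.3. The tail of a peak

For the rest of Section 5, Assumption 3.2 holds and $\gamma_n=0$. Fix a sign and omit it from the notation. Fix $x>m$, and call a sequence $(u_n)$ *admissible* if $u_n/n\to x$. Define
$$E_j(u)=\{M[j,j+1]\ge u\},\qquad P_L(u)=\mathbb P(M[0,L]\ge u),$$
$$\chi(u)=\mathbb P\bigl(E_0(u)\setminus E_1(u)\bigr)=P_2(u)-P_1(u).$$
All of these depend on $n$. By reflection, it suffices to prove the next two lemmas for the sign $+$.

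**Lemma 5.4.** *There is $d=d(x)>0$ such that, for every admissible sequence and all large $n$,*
$$\sup_{j\ge2}\mathbb P\bigl(E_0(u_n)\cap E_j(u_n)\bigr)\le e^{-n(J(x)+d)}. \tag{5.7}$$
*Consequently, for every fixed integer $L\ge1$,*
$$L-o(1)\le P_L(u_n)/\chi(u_n)\le L+1+o(1). \tag{5.8}$$

*Proof.* The numbers $\theta_t(x)$ lie in a compact set $\Theta\subset(0,\infty)$. Consider the ratio
$$\frac{\mathbb E\exp\bigl(\frac\theta2\mathbf 1_{\{A_0\le s\}}+\frac{\theta'}2\mathbf 1_{\{A_0\le t\}}\bigr)}{\bigl(\mathbb E\exp(\theta\mathbf 1_{\{A_0\le s\}})\;\mathbb E\exp(\theta'\mathbf 1_{\{A_0\le t\}})\bigr)^{1/2}}$$
for $(s,t,\theta,\theta')$ in the compact set $[0,1]\times[2,\infty]\times\Theta^2$. It is continuous. It is less than $1$ by Cauchy–Schwarz, since $\theta\mathbf 1_{\{A_0\le s\}}-\theta'\mathbf 1_{\{A_0\le t\}}$ is not a.s. constant. So it is at most $e^{-2d}$ for some $d>0$.

Applying Cauchy–Schwarz to all the other customers, we obtain
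$$\log\mathbb Ee^{(\theta Z(s)+\theta'Z(t))/2}\le\tfrac12\Lambda_s(\theta)+\tfrac12\Lambda_t(\theta')-2d .$$
Chernoff's bound with $\theta=\theta_s(x)$ and $\theta'=\theta_t(x)$ gives
$$\mathbb P\bigl(Z_n(s)\ge u_n-1,\ Z_n(t)\ge u_n-1\bigr)\le e^{-n(J(x)+2d)+o(n)},$$
uniformly in $s\in[0,1]$ and $t\ge2$. Now (5.7) follows from (3.3).

By Proposition 4.1, the bound in (5.7) is $o(P_1)$. The inequality
$$\mathbb P(E_0\cap E_1)+\mathbb P(E_1\cap E_2)\le P_1+\mathbb P(E_0\cap E_2)$$
therefore gives $(\frac12-o(1))P_1\le\chi\le P_1$. Inclusion–exclusion gives $P_L=P_1+(L-1)\chi+o(P_1)$. These two facts imply (5.8). ∎

**Lemma 5.5.** *Suppose that $J$ is differentiable at $x$, with $\theta=J'(x)$. For every admissible $(u_n)$ and every bounded real sequence $(y_n)$,*
$$\chi(u_n+y_n)=(1+o(1))\,e^{-\theta y_n}\chi(u_n).$$

The proof, in Appendix B, uses the fact that raising the level by $y$ amounts to delaying every customer by $y/n$. This avoids the need for exact asymptotics of $\chi$.

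Next let $\tilde E_j(u)=\{\sup_{[j,j+1)}(\pm Z_n^K)\ge u\}$, with the sign fixed above.

**Lemma 5.6.** *In the setting of Lemma 5.5, let $K=\lceil e^{\eta n}\rceil$ with $\eta>0$. Then $n\varepsilon_K\to0$ and*
$$\mathbb P\bigl(E_0(u_n)\,\triangle\,\tilde E_0(u_n)\bigr)=o(\chi(u_n)).$$

*Proof.* By (3.5), $n\varepsilon_K\le\frac2\eta\,\mathbb E[|T_0|\log|T_0|;\,|T_0|\ge K]\to0$.

We claim that there is a constant $C$ such that, for large $n$,
$$P_1(u_n-l)\le C^lP_1(u_n)\qquad\text{for all }l\in\mathbb N. \tag{5.9}$$
By (5.8) and Lemma 5.5, $\limsup P_1(v_n-1)/P_1(v_n)\le2e^\theta$ along every admissible sequence. So there is $\delta>0$ such that $P_1(v-1)\le3e^\theta P_1(v)$ for all large $n$ and all $v$ with $|v-nx|\le2\delta n$. Otherwise the exceptions would form part of an admissible sequence. Iteration proves (5.9) for $l\le\delta n$. For $l>\delta n$, it follows from $P_1(u_n)\ge e^{-n(J(x)+1)}$.

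The process $Z_n$ is a.s. continuous at the integers. By (3.4), on the symmetric difference we thus have $D_0=l$ for some $l\ge1$, and $\tilde E_0(u_n-l)$ occurs. Independence gives $\mathbb P(\tilde E_0(v))\,\mathbb P(D_0=0)\le P_1(v)$ for every $v$. By (2.1) and (5.9), the probability in question is at most
$$\frac{P_1(u_n)}{\mathbb P(D_0=0)}\sum_{l\ge1}\frac{(Cn\varepsilon_K)^l}{l!}=o(P_1(u_n)).$$
Now apply (5.8). ∎

### 5.4. Poisson approximation

We restore the signs and write $r=r(a)$. Note that $\theta_\pm>0$ by (4.2).

*Step 1: Choice of the levels.* Let $\rho_n(w)=\chi^+(w)/\chi^-(na-w)$. For $m_+<x<a-m_-$, Proposition 4.1 and (5.8) give
$$\tfrac1n\log\rho_n(\lfloor nx\rfloor)\to J_-(a-x)-J_+(x).$$
This limit has the sign of $x_a-x$. So there are integers $w_n$ with $w_n/n\to x_a$ and $\rho_n(w_n)\ge1>\rho_n(w_n+1)$. By Lemma 5.5, $\log\rho_n(w_n)$ is bounded. Set
$$u_n^+=w_n+\frac{\log\rho_n(w_n)}{\theta_++\theta_-},\qquad u_n^-=na-u_n^+,\qquad b_n=\frac1{\chi^+(u_n^+)}.$$
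Then $b_n=e^{n(r+o(1))}$, and Lemma 5.5 yields
$$b_n\,\chi^\pm(u_n^\pm+z)\to e^{-\theta_\pm z},\qquad z\in\mathbb R. \tag{5.10}$$

*Step 2: Joint convergence.* Fix $0=t_0<\dots<t_m=t$ and put
$$V_{n,i}^\pm=M^\pm\bigl[\lfloor b_nt_{i-1}\rfloor,\lfloor b_nt_i\rfloor\bigr]-u_n^\pm .$$
We show that, for all real numbers $z_i^\pm$,
$$\mathbb P\bigl(V_{n,i}^\pm<z_i^\pm\text{ for all }i\text{ and both signs}\bigr)\to\exp\Bigl(-\sum_{i,\pm}(t_i-t_{i-1})e^{-\theta_\pm z_i^\pm}\Bigr). \tag{5.11}$$

Let $d$ be the smaller of the two constants given by Lemma 5.4 at $x_a$ and $a-x_a$. Take $K=\lceil e^{\eta n}\rceil$ with $0<\eta<\min(r,d)$. For $j$ in the $i$th group, that is, for $\lfloor b_nt_{i-1}\rfloor\le j<\lfloor b_nt_i\rfloor$, let $X_j^\pm$ be the indicator of
$$\tilde E_j^\pm(u_n^\pm+z_i^\pm)\setminus\tilde E_{j+1}^\pm(u_n^\pm+z_i^\pm).$$
Let $W$ be the sum of all these indicators. By Lemma 5.6 and (5.10), $\mathbb EW$ converges to the sum in (5.11).

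The event in (5.11) differs from $\{W=0\}$ with probability $o(1)$. Indeed, replacing every $E_j^\pm$ by $\tilde E_j^\pm$ costs $O(b_n)\,o(1/b_n)$. If some $\tilde E_j^\pm$ occurs in a group, then the last such $j$ has $X_j^\pm=1$, unless the same level is also reached in the period just after the group. The latter has probability $O(1/b_n)$.

The indicator $X_j^\pm$ depends only on customers with $j-K\le k\le j+K+1$. We apply Theorem 2.2 with the neighbourhoods $|j-j'|\le2K+1$. The first error sum is $O(K/b_n)=o(1)$. The second has three kinds of terms.

- *Opposite signs.* Theorem 2.1, applied to $\tilde E_j^+$ and $\tilde E_{j'}^-$, bounds each term by $O(b_n^{-2})$. The total is $O(K/b_n)$.
- *Equal signs and $|j-j'|=1$.* The product vanishes within a group. The group boundaries contribute $O(1/b_n)$.
- *Equal signs and $|j-j'|\ge2$.* Let $l_n=\lceil n/\sqrt{\log n}\rceil$. By (2.1), $\mathbb P(D_j\ge l_n)\le1/l_n!$ for large $n$, which is superexponentially small. If $D_j,D_{j'}<l_n$ and both indicators equal one, then $E_j^\pm$ and $E_{j'}^\pm$ occur at the admissible level $u_n^\pm-2l_n$. By (5.7), the total is $O(b_nKe^{-n(r+d)})=o(1)$.

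This proves (5.11).

### 5.5. The limit law

*Step 1: Convergence.* Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes on $(0,\infty)\times\mathbb R$ with intensities $ds\,\theta_\pm e^{-\theta_\pm z}dz$. By (5.11), the $V_{n,i}^\pm$ converge jointly to the maximal heights $V_i^\pm$ of $\Pi^\pm$ over $(t_{i-1},t_i]$. Define
$$\xi_\nu=\inf\bigl\{s':\ (s,z)\in\Pi^-,\ (s',z')\in\Pi^+,\ s<s',\ z+z'\ge0\bigr\}.$$
Without the constraint $s<s'$, this would reduce to a sum of two independent extremes, as in Gumbel's limit law for the sample range [Gum47].

Since $u_n^++u_n^-=na$, (3.2) gives
$$\Bigl\{\max_{i<j}(V_{n,i}^-+V_{n,j}^+)>0\Bigr\}\subset\{\tau_n\le\lfloor b_nt\rfloor\}\subset\Bigl\{\max_{i\le j}(V_{n,i}^-+V_{n,j}^+)\ge0\Bigr\}.$$
Almost surely, only finitely many pairs in $\Pi^-\times\Pi^+$ have $s,s'\le t$ and $z+z'\ge0$. None of them has $s=s'$ or $z+z'=0$. So, as the mesh of the partition tends to zero, the indicators of both outer events, formed with the $V_i^\pm$, converge a.s. to that of $\{\xi_\nu\le t\}$.

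By the portmanteau theorem, $\mathbb P(\tau_n\le\lfloor b_nt\rfloor)\to\mathbb P(\xi_\nu\le t)$ for every $t>0$. Step 3 shows that $\xi_\nu$ is finite, so $\tau_n/b_n\Rightarrow\xi_\nu$.

*Step 2: The transform.* The map $z\mapsto e^{-\theta_-z}$ turns $\Pi^-$ into a unit-rate Poisson process on $(0,\infty)^2$. Let $Y(s)$ be its lowest height up to time $s$. Conditioning on $\Pi^-$ gives
$$\mathbb P(\xi_\nu>t)=\mathbb E\exp\Bigl(-\int_0^tY(s)^{-\nu}ds\Bigr).$$
For $\lambda,v>0$, put $g_\lambda(v)=\lambda+v+v^{-\nu}$ and
$$U(v)=\mathbb E\int_0^\infty\exp\Bigl(-\lambda t-\int_0^t(v\wedge Y(s))^{-\nu}ds\Bigr)dt\le\frac1\lambda .$$
The Markov process $v\wedge Y$ stays at $v$ for an exponential time of rate $v$, and then jumps to a uniform point of $(0,v)$. Therefore
$$g_\lambda(v)U(v)=1+\int_0^vU(w)\,dw,\qquad\text{so}\qquad U(v)=\frac1{g_\lambda(v)}\exp\int_0^v\frac{dw}{g_\lambda(w)} .$$
As $v\to\infty$, $U(v)$ increases to the left side of (5.2). Also
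$$\exp\int_0^v\frac{dw}{g_0(w)}=(1+v^{1+\nu})^{1/(1+\nu)}\sim g_\lambda(v).$$
Hence $U(v)\to\exp\int_0^\infty(1/g_\lambda-1/g_0)\,dw$. This is (5.2) for $\lambda>0$.

*Step 3: Moments and the symmetric case.* Letting $\lambda\downarrow0$ gives $\mathbb E\xi_\nu=1$. Differentiating at $\lambda=0$ and substituting $z=w^{1+\nu}$ gives
$$\mathbb E\xi_\nu^2=2\int_0^\infty\frac{dw}{g_0(w)^2}=2q\int_0^\infty\frac{z^{1-q}}{(1+z)^2}\,dz=2\,\Gamma(1+q)\Gamma(2-q).$$
This is less than $2$, because $\Gamma<1$ on $(1,2)$.

In the symmetric case $J_+=J_-$, so $x_a=a/2$ and $\nu=1$. Averaging the integral in (5.2) with its image under $w\mapsto1/w$ turns it into
$$\frac\lambda2\int_0^\infty\frac{dw}{w^2+\lambda w+1},$$
which equals $\varphi\cot\varphi$ at $\lambda=2\cos\varphi$. Theorem 5.3 is proved. ∎

## 6. Examples

We return to the two families considered in [DM26].

### 6.1. Laplace unpunctuality

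Let $f(x)=e^{-|x-\mu|/\sigma}/(2\sigma)$. Then $\log f$ is $1/\sigma$-Lipschitz, all moments are finite, and $f$ is symmetric about $\mu$. At critical load and for every $a\ge1$, the overflow time therefore has exponent
$$r(a)\in\bigl[\tfrac12R(a),\ \tfrac12R(a+\tfrac12)\bigr].$$
For all but countably many such $a$, the limit law is that of $\xi_1$.

### 6.2. Double Pareto unpunctuality

Let $f(x)=\frac\alpha2(1+|x|)^{-\alpha-1}$. Then $\log f$ is $(\alpha+1)$-Lipschitz. For $\alpha>1$, Assumption 3.2 holds and the conclusions are those of the Laplace case, with the same limit law.

For $\alpha\le1$, and indeed whenever $\mathbb E|T_0|=\infty$, the fixed-horizon decay rate at critical load tends to zero. To see this, let $A(H)$ count the arrivals of one source in $(0,H]$, with $H\in\mathbb N$. It has mean $H$. By Fatou's lemma, its variance $v_H$ satisfies
$$\liminf_{H\to\infty}v_H\ge\sum_kF(k)(1-F(k))=\infty.$$
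Tilting an indicator by $\theta\ge0$ multiplies its variance by at least $e^{-\theta}$. Hence $\log\mathbb Ee^{\theta(A(H)-H)}\ge v_H(e^{-\theta}-1+\theta)$ for $\theta\ge0$. So the Cramér rate of $\{\bar A^{(n)}(H)\ge H+a\}$ tends to zero. A finite mean is thus necessary for the limiting rate to be positive.

## Appendix A. Proof of Proposition 4.2

(1) Let $x^*$ attain $R(a)$. We have $J_\pm(m_\pm+\varepsilon)=O(\varepsilon^2)$, by using a phase that attains $m_\pm$. Together with (4.2), this shows that $x^*$ is not an endpoint of $[m_+,a-m_-]$.

Thus $j_1=J_+(x^*)$ and $j_2=J_-(a-x^*)$ are positive, with sum $R(a)$. Moreover,
$$R(a)-2h\le R_h(a)\le(j_1-h)^++(j_2-h)^+.$$
Both claims on $R_h$ follow. Since $r(a)$ is the first zero of $h\mapsto R_h(a)$, we also get $R(a)/2\le r(a)\le\max(j_1,j_2)<R(a)$.

(2) Adding a constant to the unpunctualities, and hence to $\mu$, only translates $Z$ in time. Symmetry and reflection therefore give $m_+=m_-=:m$ and $J_+=J_-=:J$. So $r(a)=J(a/2)$.

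Let $x,y\ge m$ satisfy $x+y=a+\frac12$, and let $s,t$ be their optimal phases. By periodicity, and after exchanging $x$ and $y$ if necessary, we may assume $s\le t\le s+\frac12$. Then $Z(s)\le Z(t)+\frac12$. With $\theta=\theta_t(a/2)>0$,
$$J(x)+J(y)\ge\theta\bigl(a+\tfrac12\bigr)-\Lambda_s(\theta)-\Lambda_t(\theta)\ge\theta a-2\Lambda_t(\theta)=2\Lambda_t^*(a/2)\ge2r(a).$$
Hence $R(a+\frac12)\ge2r(a)$.

Now take any $\theta>0$, let $t$ maximize $\Lambda_t(\theta)$, and put $x=\Lambda_t'(\theta)$. Strict convexity and Jensen's inequality give $x>\Lambda_t(\theta)/\theta\ge m$. For all $z\ge m$ we have $J(z)\ge\theta z-\Lambda_t(\theta)$. Therefore
$$R(2x)\ge2\theta x-2\Lambda_t(\theta)=2\Lambda_t^*(x)\ge2r(2x),$$
and equality holds by (1). Finally, $x\ge\Lambda_0(\theta)/\theta\to\infty$ as $\theta\to\infty$.

(3) The second derivatives of $\Lambda_t^*$ are locally bounded, uniformly in $t$. So on each compact interval, $J_\pm(x)-Cx^2$ is concave for a suitable $C$. Hence $J_\pm$ is differentiable outside a countable set. Both $x_a$ and $a-x_a$ are strictly increasing in $a$, and the claim follows. ∎

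## Appendix B. Proof of Lemma 5.5

We treat the sign $+$ and fix an integer $L\ge1$. Constants $C$ may depend on $L$ and $f$.

*Step 1: Optimal phases.* Since $\log f$ is Lipschitz, $f(t-k)\le e^{C|t|}f(-k)$ and $\sum_kf(-k)<\infty$. So (4.1) is continuously differentiable in $(t,\theta)$. We claim that every optimal phase $t$ for $J(x)$ satisfies
$$\theta_t(x)=\theta,\qquad\partial_t\Lambda_t(\theta)=0. \tag{B.1}$$
The first identity holds because $\Lambda_t^*-J$ is nonnegative and vanishes at $x$. For the second, note that as $s\to t$ from either side,
$$0\le\Lambda_s^*(x)-\Lambda_t^*(x)\le\Lambda_t(\theta_s(x))-\Lambda_s(\theta_s(x))=-(s-t)\bigl(\partial_t\Lambda_t(\theta)+o(1)\bigr).$$

*Step 2: Delaying all customers.* For $|\beta|\le1$, let $\mathbb P^\beta$ be the law under which the unpunctualities have density $f(\cdot-\beta)$. Keep the constant $\mu$ in (3.1) unchanged. Then
$$Z(\cdot)\text{ under }\mathbb P^\beta\text{ has the law of }Z(\cdot-\beta)-\beta\text{ under }\mathbb P. \tag{B.2}$$

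On $[0,L]$, the process $Z$ is a.s. determined by the clipped times $\hat A_k=(A_k\vee0)\wedge L$. Let $\ell_{k,\beta}$ be the likelihood ratio of $\hat A_k$ under $\mathbb P^\beta$ with respect to $\mathbb P$. The Lipschitz condition gives $|\log\ell_{k,\beta}|\le C|\beta|$.

Call $k$ *exceptional* if $k\le0$ and $\hat A_k>0$, or if $k>0$ and $\hat A_k<L$. Let $q_k$ be the probability of this event, and let $N_*$ be the number of exceptional indices. Then $\sum_kq_k<\infty$ and $\inf_k(1-q_k)>0$. In particular, $N_*$ has all exponential moments.

Under $\mathbb P^\beta$, the probability $q_k$ changes by at most $C|\beta|q_k$, and $1-q_k$ stays bounded away from zero. So $|\log\ell_{k,\beta}|\le C|\beta|q_k$ when $k$ is not exceptional. For $\beta\ne0$, put $S_\beta=\beta^{-1}\sum_k\log\ell_{k,\beta}$. Then
$$|S_\beta|+\sup_{[0,L]}|Z|\le C(1+N_*). \tag{B.3}$$
The same bound holds for the partial sums defining $S_\beta$. By dominated convergence, $e^{\beta S_\beta}$ is therefore the likelihood ratio of the whole sequence $(\hat A_k)_k$.

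The function $\log f$ is differentiable almost everywhere, and $F$ is continuously differentiable. So each term $\beta^{-1}\log\ell_{k,\beta}$ converges a.s. as $\beta\to0$. By the bounds above, $S_\beta$ converges a.s. to a limit $S_0$.

For $t\in[0,L]$, (B.2) gives
$$\mathbb Ee^{\theta Z(t)+\beta S_\beta}=e^{\Lambda_{t-\beta}(\theta)-\theta\beta}.$$
We differentiate at $\beta=0$, which (B.3) permits. By (B.1), at every optimal phase $t\in[0,L]$,
$$\mathbb E\bigl[(S_0+\theta)e^{\theta Z(t)}\bigr]=0. \tag{B.4}$$

*Step 3: Concentration given a peak.* This step is a form of the Gibbs conditioning principle; cf. [DZ98, Section 7.3]. Let $\beta=y_n/n$, let $\bar S$ be the average of $S_\beta$ over the $n$ sources, and let $E=\{M[0,L]\ge u_n\}$. We claim that, for every $\varepsilon>0$,
$$\limsup_{n\to\infty}\tfrac1n\log\mathbb P\bigl(E,\ |\bar S+\theta|>\varepsilon\bigr)<-J(x). \tag{B.5}$$

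By (3.3), the probability is at most
$$2(nL+1)\,\mathbb P\bigl(Z_n(t_n)\ge u_n-1,\ \sigma_n(\bar S+\theta)>\varepsilon\bigr)$$
for some $t_n\in[0,L]$ and $\sigma_n\in\{-1,1\}$. Pass to a subsequence that realizes the upper limit and along which $t_n\to t$ and $\sigma_n=\sigma$. Then $Z(t_n)\to Z(t)$ a.s. For any $\theta',\eta\ge0$, Chernoff's bound and (B.3) bound the left side of (B.5) by
$$-\theta'x-\eta\varepsilon+\log\mathbb Ee^{\theta'Z(t)+\eta\sigma(S_0+\theta)}.$$

If $t$ is not optimal, take $\theta'=\theta_t(x)$ and $\eta=0$. The bound is then $-\Lambda_t^*(x)<-J(x)$. If $t$ is optimal, take $\theta'=\theta$. By (B.1) and (B.4), the bound is $-J(x)-\eta\varepsilon+O(\eta^2)$, which is less than $-J(x)$ for small $\eta>0$. This proves (B.5).

*Step 4: Conclusion.* By (B.2),
$$\mathbb P^\beta(E)=\mathbb P\bigl(M[-\beta,L-\beta]\ge u_n+y_n\bigr)\le P_{L+2}(u_n+y_n).$$
On the other hand, (B.5) and Proposition 4.1 give
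$$\mathbb P^\beta(E)=\mathbb E\bigl[e^{y_n\bar S};E\bigr]\ge(1-o(1))\,e^{-\theta y_n-\varepsilon|y_n|}\,P_L(u_n).$$
Let $\varepsilon\downarrow0$ and use (5.8). We obtain
$$\liminf_{n\to\infty}\frac{e^{\theta y_n}\chi(u_n+y_n)}{\chi(u_n)}\ge\frac L{L+3}.$$
Since $L$ is arbitrary, this lower limit is at least $1$. The same bound for the sequences $u_n+y_n$ and $-y_n$ shows that the upper limit is at most $1$. ∎
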